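# ON THE ALMOST SURE CONVERGENCE OF SAMPLE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We place the samples drawn from a growing i.i.d. population on one probability space, and ask what holds almost surely however they are coordinated. The study variable is continuous, the design is simple random sampling without replacement or pps sampling with replacement, and the sampling fraction tends to a limit in $(0,1)$. For pps sampling with integrable sizes, the Glivenko-Cantelli theorem holds under every coordination if and only if the reciprocal size is integrable. For sizes bounded away from zero and infinity, we find the exact worst limit superior of the Kolmogorov statistic, on the scale $\sqrt{\log N}$, when consecutive samples differ in at most $N^{\gamma+o(1)}$ units. For such sizes, the law of the iterated logarithm holds under every coordination with bounded average rotation if and only if the study variable is independent of the prior information.

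**RÉSUMÉ.** Nous étudions le comportement presque sûr du processus empirique d'échantillons coordonnés, pour le sondage aléatoire simple sans remise et le sondage ppt avec remise. Sous des conditions sur les tailles et le taux de sondage, nous déterminons la pire vitesse de convergence en fonction de la rotation et de l'information auxiliaire.

## 1. INTRODUCTION

For independent, identically distributed (i.i.d.) observations, the empirical distribution function converges uniformly with probability one, and the law of the iterated logarithm gives the exact rate (Chung (1949)). Both statements use the fact that each sample extends the previous one.

A sampling design prescribes one sample for each population size $N$, and says nothing on how these samples are related. Rubin-Bleuer (2003) observed that the design-model spaces change with $N$, and for this reason proved her theorems in probability and in law. The later limit theorems of Boistard, Lopuhaä and Ruiz-Gazen (2017) and Han and Wellner (2021), the latter corrected by Popov (2026) and Han (2026), are of the same kind.

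An agency which maintains a sample from a growing register does, however, put all these spaces together. It adds and removes a few units at a time, possibly using the information $Z$ on the register, so that the current sample always has the prescribed design. In this paper we ask which almost sure theorems follow from the design and from the amount of this rotation.

One might expect a small rotation to preserve the law of the iterated logarithm. It need not, unless the study variable $X$ is independent of $Z$. For example, simple random samples of size $n\sim fN$, $0<f<1$, can be coordinated with $O(\log^3N)$ changes per step so that
$$\limsup_N\sqrt{\frac n{\log N}}\,\sup_t|\hat F_N(t)-F(t)|=\sqrt{1-f}\,\sup_t\sqrt{\operatorname{Var}P(X\le t\mid Z)}\quad\text{a.s.}$$
No coordination with $N^{o(1)}$ changes per step does worse, and a bounded number of changes comes arbitrarily close.

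The closest earlier results concern particular couplings. Bonnéry, Breidt and Coquet (2012) obtain almost sure uniform convergence under informative selection on a suitably constructed space. Shekhar and Ramdas (2026) make almost sure statements for sampling without replacement on a product of sample spaces. The rate $\sqrt{\log N}$ is known for arrays with independent rows (Hu and Weber (1992)) and for bootstrap means (Ahmed et al. (2001)), where the whole sample is redrawn. We know of no earlier result relating the rate to the rotation.

Our construction combines permanent random numbers (Ohlsson (1995)), reservoir updating (Chao (1982)) and the transformation of Rosenblatt (1952). The idea that a statistic can travel steadily, rather than diffuse, while keeping its law is familiar from Diaconis, Holmes and Neal (2000). The optimization in our constant has the form found in the model of Derrida (1985).

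In Section 2 we define coordinations and state the conditions. In Section 3 we prove the Glivenko-Cantelli criterion. In Section 4 we find the worst rate for each order of rotation, and in Section 5 we treat the law of the iterated logarithm, both for sizes bounded away from zero and infinity. Poisson and two-stage designs are not considered.

## 2. A COMMON DESIGN-MODEL SPACE

Let $\omega=((X_j,Z_j),\ j\ge1)$ be i.i.d. copies of $(X,Z)$, where $Z\in R^q$ is the prior information. We assume that $X$ has a continuous distribution function, and take it to be uniform on $(0,1)$ without loss of generality. The $N$-th population consists of the first $N$ units. A bar denotes a mean over this population.

Unit $j$ has size $m_j=m(Z_j)>0$, where $E\,m(Z)=1$, and we put $w=1/m$. We consider two designs $p_{dN}$ with sample size $n=n_N$:

- simple random sampling without replacement (SRSWOR), for which we set $m\equiv1$;
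- sampling with probability proportional to size (pps), that is, $n$ independent draws with probabilities $p_j=m_j/(N\bar m)$.

We identify a sample $s_N$ with the numbers $J_j^N$ of times that the units are selected. We write $P_d$, $E_d$ for probability and expectation given $\omega$.

**Definition 2.1 Coordination.** A coordination is a probability space carrying $\omega$ and samples $s_1,s_2,\dots$ such that, given $(Z_j,\ j\ge1)$,

(i) each $s_N$ has the law $p_{dN}$;

(ii) the sequence $(s_N)$ is independent of $(X_j,\ j\ge1)$.

It is *sequential* if $s_N$ is produced from $Z_1,\dots,Z_N$ and external randomization.

For each $N$, the pair $(\omega,s_N)$ then has the product space law $P_{d,m}$ of Rubin-Bleuer (2003). Taking $Z$ to include $X$ allows the coordination to use the study variable itself.

**Definition 2.2 Rotation.** Put
$$D(N,N')=\sum_j|J_j^{N'}-J_j^N|,\qquad R_N=D(N,N+1).$$
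A coordination has *order* $\gamma\in[0,1]$ if $R_N=O(N^{\gamma+\varepsilon})$ a.s. for every $\varepsilon>0$. It has *bounded average rotation* if $\sum_{k\le N}R_k=O(N)$ a.s. Every coordination has order 1.

We consider the following conditions, of which $C_0$ is assumed throughout:

$C_0$: $\ 1\le n_N\le N$, $\ n_{N+1}-n_N\in\{0,1\}$ and $n/N\to f\in(0,1)$.

$C_1$: $\ E\,w(Z)<\infty$.

$C_2$: $\ 1/W\le m\le W$ for some constant $W$.

**Remark 2.1.** Condition $C_1$ is equivalent to the boundedness of $E\{N^{-1}\sum_j1/(np_j)\}$, one of the conditions that Rubin-Bleuer (2003) imposes for weak convergence. Condition $C_2$ always holds for SRSWOR.

**Definition 2.3 Sample Empirical Process.** For a bounded measurable $g(x,z)$ let
$$S_N(g)=\sum_{j\le N}J_j^Nw_j\,g(X_j,Z_j),\qquad\text{so that}\quad E_dS_N(g)=n\bar g/\bar m.$$
With $g_t=I(x\le t)-t$, the sample empirical distribution function (the ratio estimator) and the sample empirical process are
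$$\hat F_N(t)=t+S_N(g_t)/S_N(1),\qquad \hat\alpha_N(t)=\sqrt n\,(\hat F_N(t)-t).$$

We write $\|\cdot\|$ for the supremum over $0\le t\le1$, and $C$, $c$ for positive quantities not depending on $N$. For the inequalities of Bennett, Hoeffding and McDiarmid we refer to Boucheron, Lugosi and Massart (2013).

## 3. AN ALMOST SURE GLIVENKO-CANTELLI TYPE THEOREM

The following is a sampling analogue of the complete convergence theorem of Hsu and Robbins (1947) and Erdős (1949).

**Theorem 3.1.** Consider the pps design.

(a) Under $C_1$, $\|\hat F_N-F\|\to0$ a.s. for every coordination.

(b) If $C_1$ fails, every coordination can be modified, in at most $\log N$ draws of $s_N$ for all large $N$, into one for which $\limsup_N\|\hat F_N-F\|\ge1/2$ a.s.

**Proof:** (a) Let $g=I(x\le t)$ and $\varepsilon>0$. By $C_1$, almost surely $\bar w$ is bounded and $\max_{j\le N}w_j=o(N)$. Given $\omega$ and for large $N$, $S_N(g)-E_dS_N(g)$ is therefore a sum of independent centred variables bounded by $B=\varepsilon n/2$, with total variance $V\le Cn$. Bennett's inequality gives
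$$P_d(|S_N(g)-E_dS_N(g)|>\varepsilon n)\le2\Big(\frac{eV}{\varepsilon nB}\Big)^{\varepsilon n/B}=O(n^{-2}).$$
By the Borel-Cantelli lemma, $S_N(g)/n\to t$ a.s. for all rational $t\in[0,1]$. In particular,
$$S_N(1)/n\to1\quad\text{a.s.}\tag{3.1}$$
Monotonicity of $\hat F_N$ gives uniform convergence.

(b) Call unit $j\le N$ heavy if $w_j>n$, and let $q_N$ be the probability of drawing a heavy unit. Then $nq_N$ is at most the proportion of heavy units divided by $\bar m$, so $nq_N\to0$ a.s.

Whenever $q_N<1$, we modify $s_N$ in two steps, with new randomization for each $N$. First, each heavy draw is replaced by a draw conditioned not to be heavy. Second, each draw is replaced, independently with probability $q_N$, by a draw conditioned to be heavy. The result has the law $p_{dN}$.

The number of replacements in each step is binomial with mean $o(1)$. It exceeds $\frac12\log N$ with probability at most $1/\lceil\frac12\log N\rceil!$, which is summable.

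Fix $K>1$. Let $A_N$ be the event that the second step makes exactly one replacement, by a unit with $w_j>Kn$. For large $N$,
$$u_N=P_d(A_N)\ge c\sum_{j\le N}m_jI(w_j>KN).$$
As $Ew=\infty$, infinitely many $j$ satisfy $w_j\ge4Kj$. Each of them contributes at least $c/(2K)$ to the sum of the right side over $N$. Thus $\sum u_N=\infty$.

Let $Y_N$ be the sum of the weights $w$ of the $n$ draws after the first step. Eventually $E_dY_N\le2n$, and so $P_d(Y_N>\sqrt Kn)\le2/\sqrt K$. On the event $\sum u_NI(Y_N\le\sqrt Kn)<\infty$ we have
$$\sum_{N\le L}u_NI(Y_N>\sqrt Kn)\Big/\sum_{N\le L}u_N\to1 .$$
By Fatou's lemma, that event has probability at most $2/\sqrt K$.

Given $\omega$, the $A_N$ are independent of each other and of $(Y_N)$. Hence, with probability at least $1-2/\sqrt K$, the event $A_N\cap\{Y_N\le\sqrt Kn\}$ occurs infinitely often. When it does, $\hat F_N$ has a jump of at least $K/(K+\sqrt K)$, and $\|\hat F_N-F\|$ is at least half of this. Let $K\to\infty$. •

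**Remark 3.1.** Convergence in probability does not need $C_1$, since the units with $w_j>M$ contribute $P(w>M)+o(1)$ to $E_dS_N(1)/n$. Exponentially distributed sizes thus separate the two modes of convergence.

## 4. THE RATE OF THE SAMPLE EMPIRICAL PROCESS

From now on we assume $C_2$. Put $\ell_N=\sqrt{2n\log N}$. By (3.1), which is trivial for SRSWOR, we may replace $\|\hat\alpha_N\|/\sqrt{2\log N}$ by $\sup_t|S_N(g_t)|/\ell_N$.

For bounded $g$ with $Eg=0$, the limiting design variance of $S_N(g)/\sqrt n$ is
$$\sigma^2(g)=E(wg^2)\ \text{ for pps},\qquad\sigma^2(g)=(1-f)Eg^2\ \text{ for SRSWOR}.$$

**Definition 4.1 The Constant.** Write $g=\varphi+\eta$ with $\varphi=E(g\mid Z)$, and put $a=\sigma(\varphi)$, $b=\sigma(\eta)$. With $\theta=\min(\gamma+\frac12,1)$, let
$$\lambda_\gamma(g)=\max\{bx+ay:\ x^2\le\gamma,\ x^2+y^2\le\theta\},\qquad\Lambda_\gamma=\sup_t\lambda_\gamma(g_t).$$
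Explicitly,
$$\lambda_\gamma(g)=\begin{cases}\sqrt{\theta(a^2+b^2)}&\text{if }\theta b^2\le\gamma(a^2+b^2),\\ b\sqrt\gamma+a\sqrt{\theta-\gamma}&\text{otherwise.}\end{cases}$$

**Remark 4.1.** For SRSWOR, $\Lambda_\gamma=\frac12\sqrt{(1-f)\gamma}$ if $X$ is independent of $Z$, and $\Lambda_\gamma=\frac12\sqrt{(1-f)\theta}$ if $Z=X$. The difference arises because about $\sqrt N$ well chosen changes renew $S_N(\varphi)$, while about $N$ changes are needed to renew $S_N(\eta)$.

**Theorem 4.1. Upper Bound.** Under $C_2$, for either design and every coordination of order $\gamma$,
$$\limsup_N\|\hat\alpha_N\|/\sqrt{2\log N}\le\Lambda_\gamma\quad\text{a.s.}$$

**Proof:** Let $g$ be bounded with $Eg=0$. For $0<\beta\le1$ put $M_i=\lceil i^{1/\beta}\rceil$. The series $\sum M_i^{-x^2}$ converges if $x^2>\beta$. Hence Lemma A.1 of the Appendix, applied to $\pm g$, gives
$$\limsup_i|S_{M_i}(g)|/\ell_{M_i}\le\sigma(g)\sqrt\beta\quad\text{a.s.}\tag{4.1}$$
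For $M_i\le N\le M_{i+1}$ and every $\varepsilon>0$, the assumption on the rotation gives
$$D(M_i,N)=O(N^{1-\beta+\gamma+\varepsilon}).\tag{4.2}$$
If $\beta>\gamma+\frac12$, then $D(M_i,N)$, and with it $S_N(g)-S_{M_i}(g)$, is $o(\sqrt N)$. Letting $\beta\downarrow\theta$, or taking $\beta=1$ if $\theta=1$, we obtain
$$\limsup_N|S_N(g)|/\ell_N\le\sigma(g)\sqrt\theta\quad\text{a.s.}\tag{4.3}$$

For $\eta$ we can say more. Given all the $Z_j$ and all the samples, the variables $\eta(X_j,Z_j)$ are independent and centred, by Definition 2.1(ii). Let $\delta>0$, $N\le N'\le2N$ and $D(N,N')\le N^{1-\delta}$. By Lemma A.2, the squared coefficients of these variables in $S_{N'}(\eta)-S_N(\eta)$ add up to at most $CN^{1-\delta}\log N$. Hoeffding's inequality and the Borel-Cantelli lemma show that, almost surely and uniformly over such pairs,
$$S_{N'}(\eta)-S_N(\eta)=o(\sqrt N).\tag{4.4}$$
By (4.2), this applies between consecutive $M_i$ as soon as $\beta>\gamma$. Letting $\beta\downarrow\gamma$, or taking $\beta=1$ if $\gamma=1$, we get
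$$\limsup_N|S_N(\eta)|/\ell_N\le b\sqrt\gamma\quad\text{a.s.}\tag{4.5}$$

Now $\sigma^2(u_1\eta+u_2\varphi)=u_1^2b^2+u_2^2a^2$. Apply (4.3) to these combinations for all rational $u_1,u_2$, and use (4.5). The sequence $(S_N(\eta),S_N(\varphi))/\ell_N$ is then bounded, and each limit point has the form $(bx,ay)$ with $x^2\le\gamma$ and $x^2+y^2\le\theta$. Thus $\limsup|S_N(g)|/\ell_N\le\lambda_\gamma(g)$ a.s.

We use this for $g_t$ with $t=0,1/k,\dots,1$, apply Lemma A.3, and let $k\to\infty$. •

**Theorem 4.2. Attainment.** Assume $C_2$ and consider either design.

(a) For each $\gamma\in[0,1]$ there is a sequential coordination with $R_N=O(N^\gamma\log^3N)$ a.s. for which
$$\limsup_N\|\hat\alpha_N\|/\sqrt{2\log N}=\Lambda_\gamma\quad\text{a.s.}$$
It depends only on $\gamma$, the design and the law of $Z$, so it serves for every study variable.

(b) For each $\varepsilon>0$ there is a sequential coordination with bounded average rotation for which this limit superior is at least $\Lambda_0-\varepsilon$ a.s. For SRSWOR it can be chosen with $R_N$ eventually bounded by a constant.

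**Proof:** We first represent a sample by counts and lists, and then move these at different speeds.

*Counts and lists.* A finite partition $\mathcal P$ of the range of $Z$ divides the population into strata $h=1,\dots,H$. Let $G=(G_1,\dots,G_H)$ be a standard normal vector. Put $r_0=n$ and, successively,
$$k_h=Q_h(G_h),\qquad r_h=r_{h-1}-k_h.$$
Here $Q_h(u)$ is the quantile of order $\Phi(u)$ of the number of draws falling in stratum $h$, when $r_{h-1}$ draws are made from strata $h,\dots,H$. This law is binomial for pps and hypergeometric for SRSWOR. The vector $(k_h)$ thus has the law of the stratum counts under $p_{dN}$.

Each stratum also has a list, independent of $G$.

- For SRSWOR, each unit $j$ receives an independent uniform number $U_j$ on arrival, and the list orders the stratum by these numbers. To *renew index* $j$ is to redraw $U_j$.
- For pps, the list is an infinite sequence of independent pps draws from the stratum. An arriving unit replaces each entry of its list independently, with probability equal to its share of the size of the stratum. To *renew index* $j$ is to redraw the $j$-th entry of every list.

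The sample consists of the first $k_h$ entries of list $h$, for $h=1,\dots,H$. It has the law $p_{dN}$.

*The motion.* Divide time into rounds $[N_i,N_{i+1}]$, with $N_1=3$ and
$$d_i=\lceil N_i^{1/2-\gamma}\log N_i\rceil,\qquad K_i=\lceil N_i^{1-\gamma}/d_i\rceil,$$
$$T_i=N_i+K_id_i,\qquad N_{i+1}=T_i+K_id_i.$$
Then $K_i=N_i^{\theta-\gamma+o(1)}$ and $N_{i+1}-N_i\asymp N_i^{1-\gamma}$. In particular, $\sum N_i^{-\gamma}=\infty$.

Between $N_i$ and $T_i$ we renew the indices $j\le N_i$ for SRSWOR, or $j\le T_i$ for pps, at the rate of $O(N^\gamma)$ per step. No index is renewed between $T_i$ and $N_{i+1}$.

At each of the knots $N_i+ld_i$, $l=1,\dots,2K_i$, the vector $G(N)$ is a new standard normal vector. Between consecutive knots with values $\Gamma,\Gamma'$, counting $N_i$ as a knot, we set
$$G(N)=\Gamma\cos u+\Gamma'\sin u,$$
with $u$ increasing linearly from $0$ to $\pi/2$. Thus $G(N)$ is always standard normal and independent of the lists.

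Round $i$ uses a partition $\mathcal P_i$. The partitions are nested, and for large $i$ all cells have probability at least $1/\log N_i$. For (a) we take a sequence generating the Borel sets up to null sets, repeating each partition long enough to meet this requirement. For (b) we take $\gamma=0$ and one fixed partition.

The samples up to time $N_1$ are drawn independently. At time $N_1$, and whenever the partition changes, we draw $G$ and the lists from their conditional law given the current sample. This changes no selected unit, and gives them the required joint law. We have therefore defined a sequential coordination.

*Rotation.* Suppose for now that, almost surely, for large $i$ and $N_i\le N<N'\le N_{i+1}$,
$$D(N,N')\le C\log^3N\,\big\{N'-N+\nu+\sqrt N\max_h|G_h(N')-G_h(N)|\big\},\tag{4.6}$$
where $\nu$ is the number of indices renewed between $N$ and $N'$.

The Borel-Cantelli lemma gives $\max_h|G_h(N)|=O(\sqrt{\log N})$ a.s. In one step, each $G_h$ therefore moves by $O(\sqrt{\log N}/d_i)=o(N^{\gamma-1/2})$. Hence $R_N=O(N^\gamma\log^3N)$, and Theorem 4.1 and its proof apply. If $\gamma>0$, (4.6) also gives, for some $\delta>0$ and all large $i$,
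$$D(T_i,N)\le T_i^{1-\delta},\qquad T_i\le N\le N_{i+1}.\tag{4.7}$$

*Lower bound.* Fix $g=g_t=\varphi+\eta$ and one of the partitions $\mathcal P$ in use. Put
$$\psi=m\,\frac{E(\varphi\mid\mathcal P)}{E(m\mid\mathcal P)},\qquad\Delta=\sigma(\varphi-\psi).$$
Then $E\psi=0$, and $w\psi$ is the conditional expectation of $w\varphi$ given $\mathcal P$ under the law $m\,dP$. So $\Delta\to0$ along a generating sequence of partitions. Since $w\psi$ is constant on the cells of $\mathcal P$, in all late rounds $S_N(\psi)$ depends on the sample only through the counts.

Let $x,y\ge0$ satisfy $x^2\le\gamma$ and $x^2+y^2<\theta$, and let $\varepsilon>0$. Define
$$B_i=\{S_{T_i}(\eta)>(bx-\varepsilon)\ell_{T_i}\},$$
$$B_{il}=\{S_N(\psi)>(\sigma(\psi)y-\varepsilon)\ell_N\ \text{ at }N=T_i+ld_i\},\qquad l=1,\dots,K_i.$$

Given $\omega$, the event $B_i$ depends only on randomization made in round $i$ for the times up to $T_i$, because every entry in use has been renewed. The event $B_{il}$ depends only on the new normal vector at its knot. All these events are therefore independent. By Lemma A.1, for large $i$,
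$$P_d\Big(B_i\cap\bigcup_lB_{il}\Big)\ge cN_i^{-x^2}\min(1,K_iN_i^{-y^2})\ge cN_i^{-\gamma}.$$
The series diverges, so $B_i\cap\bigcup_lB_{il}$ occurs infinitely often.

Consider the corresponding times $N=T_i+ld_i$. If $\gamma>0$, (4.4) and (4.7) give $S_N(\eta)\ge(bx-\varepsilon-o(1))\ell_N$. If $\gamma=0$, then $x=0$ and the same bound follows from (4.5). By (4.3), $|S_N(\varphi-\psi)|\le(\Delta+o(1))\ell_N$.

We add the three parts, use $\sigma(\psi)\ge a-\Delta$, let $\varepsilon\to0$ and optimize over $x,y$. This gives
$$\limsup_NS_N(g_t)/\ell_N\ge\lambda_\gamma(g_t)-2\Delta\quad\text{a.s.}$$
With Theorem 4.1 this gives (a). A suitable $t$ and a fine enough $\mathcal P$ give the lower bound in (b).

*Proof of (4.6).* Eventually $H\le\log N$ and, by Hoeffding's inequality, every stratum has at least $N/(2\log N)$ units. We pass from time $N$ to time $N'$ by changing the three arguments of $k_h$ in turn, using Lemma A.4.

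First we enlarge the population. For SRSWOR each arrival moves $k_h$ by at most $k=1$. For pps each arrival multiplies or divides the binomial odds by at most $1+2W^2(\log N)/N$, and so moves $k_h$ by at most $k=\lceil2W^2\log N\rceil$.

Next we change $G_h$. These two changes together move $k_h$ by at most
$$L=(N'-N)k+1+\sqrt{2N}\max_h|G_h(N')-G_h(N)|.$$

Finally we change $r_{h-1}$, which moves $r_h$ by no more than $r_{h-1}$ itself has moved. By induction, each $r_h$ moves by at most $N'-N+HL$. The counts thus change in total by at most
$$2H(N'-N+HL).\tag{4.8}$$

For fixed counts, each renewed index exchanges at most $H$ selected entries. An arriving unit $j$ exchanges at most one entry for SRSWOR. For pps, using the counts at time $N'$, it accounts for at most $J_j^{N'}\le\log N'$ entries, by Lemma A.2. Together with (4.8), this proves (4.6).

It remains to bound the rotation in (b). There $H$ is fixed and each stratum eventually has at least $cN$ units, so $k$ may be taken constant. For one step, (4.8) and $\nu$ are then eventually bounded. This settles SRSWOR.

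For pps we must add the number of entries, among the first $N+1$ of its list, taken by unit $N+1$. Given $\omega$, these numbers are independent binomial variables with bounded means. Their averages are bounded a.s. by the strong law of large numbers. •

## 5. THE LAW OF THE ITERATED LOGARITHM

Put $v=1$ for SRSWOR and $v=f+Ew$ for pps.

**Theorem 5.1.** Assume $C_2$ and consider either design.

(a) If $X$ is independent of $Z$, every coordination with bounded average rotation satisfies
$$\limsup_N\|\hat\alpha_N\|/\sqrt{2\log\log N}=\sqrt v/2\quad\text{a.s.}$$

(b) Otherwise, this limit superior is a.s. infinite for some sequential coordination with bounded average rotation.

**Proof:** If $X$ depends on $Z$, then $E(g_t\mid Z)$ is not a.s. zero for some $t$. So $\Lambda_0>0$, and (b) follows from Theorem 4.2(b).

For (a) we condition on all the $Z_j$ and all the samples. The $X_j$ remain i.i.d. uniform. For a vector $\xi$ with Euclidean norm $|\xi|$, let
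$$V(\xi)=\sup_t\Big|\sum_j\xi_jg_t(X_j)\Big|.$$
Symmetrization and Lévy's inequality give $EV(\xi)\le4|\xi|$. Changing $X_j$ changes $V(\xi)$ by at most $|\xi_j|$, so McDiarmid's inequality gives
$$P\{V(\xi)>(4+u)|\xi|\}\le e^{-2u^2}.\tag{5.1}$$

We apply this to $\xi^N=(J_j^Nw_j)_j$. By Lemma A.2, $|\xi^N|^2\sim vn$. By the same lemma and the Cauchy-Schwarz inequality,
$$|\xi^{N'}-\xi^N|^2\le C\sqrt{N\,D(N,N')},\qquad N\le N'\le2N.\tag{5.2}$$

Let $\delta>0$. Split the block $2^k\le N<2^{k+1}$ into $O(1/\delta)$ intervals, on each of which $\sum_{l<N}R_l$ varies by at most $\delta2^k$. By (5.2), the vectors $\xi^N$ of one interval form a set of diameter at most $\rho=C\delta^{1/4}2^{k/2}$. For $0<u\le1$, this set is covered by $O(u^{-4})$ balls of radius $u\rho$.

Let $N_0$ be the first point of the interval. The increments are sub-Gaussian by (5.1), so Dudley's chaining bound (Ledoux and Talagrand (1991), Chapter 11) gives
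$$P\{\max_NV(\xi^N-\xi^{N_0})>C\rho(1+u)\}\le2e^{-u^2}.$$
We take $u^2=2\log k$ here, and $u^2=\frac12(1+\delta)\log k$ in (5.1) for $\xi^{N_0}$. The probabilities are summable over all intervals and blocks. Hence
$$\limsup_N\frac{V(\xi^N)}{\sqrt{2n\log\log N}}\le\tfrac12\sqrt{v(1+\delta)}+C\delta^{1/4}\quad\text{a.s.}$$
Letting $\delta\to0$ gives the upper bound.

For the lower bound take $t=\frac12$ and $N=M^k$, with $M$ a large integer, and split the sum at $j=M^{k-1}$. By Hölder's inequality and Lemma A.2, the squared coefficients of the first part add up to at most $CM^{-1/3}N$. By Hoeffding's inequality, that part is eventually at most $CM^{-1/6}\sqrt{n\log k}$ in absolute value.

The second parts are independent for different $k$. They have summands of size $O(\log N)$ and variances $\tau_k^2\ge(v/4-CM^{-1/3}-o(1))n$. By (A.1) below, for large $k$ they exceed $(1-\delta)\tau_k\sqrt{2\log k}$ with probability at least $1/k$. They therefore do so infinitely often. Let $M\to\infty$ and $\delta\to0$, and use (3.1). •

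## APPENDIX

We collect the calculations in the design space. Lemmas A.1 to A.3 assume $C_2$ and hold for both designs and every coordination.

We use Kolmogorov's exponential bounds (Stout (1974), Theorem 5.2.2) in the following form. If $Y$ is a sum of independent centred variables bounded by $B$, with variance $\tau^2$, then as $u\to\infty$ and $uB/\tau\to0$,
$$P(Y>u\tau)=\exp\{-u^2(1+o(1))/2\}.\tag{A.1}$$

**Lemma A.1.** Let $g$ be bounded, $Eg=0$ and $\sigma=\sigma(g)$. For almost every $\omega$, all $x\ge0$ and $\varepsilon>0$, and all large $N$,
$$P_d\{S_N(g)>(\sigma x+\varepsilon)\ell_N\}\le N^{-x^2},\qquad P_d\{S_N(g)>(\sigma x-\varepsilon)\ell_N\}\ge\tfrac12N^{-x^2}.$$

**Proof:** If $\sigma=0$, then $g=0$ a.s. Suppose $\sigma>0$. By the classical law of the iterated logarithm, $E_dS_N(g)=o(\ell_N)$. The design variance is $n(\sigma^2+o(1))$, so Chebyshev's inequality settles the case $x=0$. For $x>0$ and pps, apply (A.1) to the draws.

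For SRSWOR we use the coupling of Hájek (1960). Let $s$ consist of the $n$ units with the smallest uniform numbers $U_j$, and let $s'=\{j:U_j\le n/N\}$. The sum of $g-\bar g$ over $s'$ equals
$$\sum_j\{I(U_j\le n/N)-n/N\}\{g(X_j,Z_j)-\bar g\}.$$
It has variance $n(\sigma^2+o(1))$, and (A.1) applies to it.

Given the size of $s'$, the symmetric difference of $s$ and $s'$ is a simple random sample. By the inequalities of Hoeffding (1963), its size is at most $N^{2/3}$ and the sum of $g-\bar g$ over it is at most $\sqrt N$ in absolute value, except with probability $O(\exp(-cN^{1/3}))$. •

**Lemma A.2.** Almost surely, $\max_jJ_j^N\le\log N$ for large $N$, $\sum_j(J_j^N)^3=O(N)$, and $\sum_j(J_j^Nw_j)^2/n\to v$.

**Proof:** Only pps needs an argument. Since $np_j\le W^2$, we have $P_d(J_j^N\ge k)\le W^{2k}/k!$. So the third moments are bounded, and $P_d(\max_jJ_j^N>\log N)$ decreases faster than any power of $N$. Also
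$$E_d\sum_j(J_j^Nw_j)^2=n\bar w/\bar m+n(n-1)/(N\bar m^2)\sim vn.$$
Truncating the $J_j^N$ at $\log N$ changes the means of the two sums by $o(1)$. One draw changes the truncated sums by $O(\log^3N)$. McDiarmid's inequality and the Borel-Cantelli lemma complete the proof. •

**Lemma A.3.** Let $t'=\lfloor kt\rfloor/k$. Almost surely,
$$\limsup_N\sup_t|S_N(g_t-g_{t'})|/\ell_N\le C/\sqrt k,$$
where $C$ depends only on $W$.

**Proof:** The design means are $o(\ell_N)$ uniformly in $t$, by Chung (1949). By Hoeffding's inequality, eventually $|S_N(1)-E_dS_N(1)|\le C\ell_N$, and this term is multiplied by $t-t'\le1/k$.

It remains to bound, for each of the $k$ cells, the supremum $Y$ of the absolute centred sums $S_N(I(t'<x\le t))$. Eventually one draw falls in the cell with probability at most $q=2W^2/k$. For independent draws, symmetrization and Lévy's inequality give
$$E_de^{uY}\le4\{1+q(\cosh2uW-1)\}^n\le4e^{4nqW^2u^2},\qquad0<2uW\le1.$$
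The bound also holds for SRSWOR, because a convex function of a vector sum has no larger mean without replacement than with it (Hoeffding (1963); van der Vaart and Wellner (1996), Proposition A.1.9). Optimizing in $u$ gives $P_d(Y>6W^2\ell_N/\sqrt k)\le4N^{-2}$ for large $N$. •

**Lemma A.4.** Let $Q(u)$ be the quantile of order $\Phi(u)$ of a binomial or hypergeometric law with $r\le N$ draws.

(i) $|Q(u)-Q(u')|\le1+\sqrt{2N}\,|u-u'|$.

(ii) One more draw increases $Q(u)$ by 0 or 1.

(iii) One more unit in a hypergeometric population changes $Q(u)$ by at most 1.

(iv) For an integer $k\ge1$, multiplying the binomial odds by a factor in $[1,1+k/N]$ changes $Q(u)$ by at most $k$.

**Proof:** Part (i) is a discrete form of the contraction theorem of Caffarelli (2000). Let $\pi_j$ be the probabilities and $\tau=(2N)^{-1/2}$. For both laws, $j\pi_j/\pi_{j-1}$ is nonincreasing. Hence
$$\pi_j^2\ge(1+1/N)\,\pi_{j-1}\pi_{j+1}\ge e^{\tau^2}\pi_{j-1}\pi_{j+1},$$
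and $\pi_je^{\tau^2j^2/2}$ is log-concave.

The function $Q$ has unit jumps at the finite points $u_l=\Phi^{-1}(\sum_{j\le l}\pi_j)$. Fix one of them and put
$$q_j=\Phi(u_l+(j-l)\tau)-\Phi(u_l+(j-l-1)\tau).$$
The sequence $q_je^{\tau^2j^2/2}$ is a mixture of exponentials, so it is log-convex. Therefore $\pi_j/q_j$ is log-concave.

The laws $\pi$ and $q$ give the same mass to $\{j\le l\}$ and to $\{j>l\}$. Each of these sets thus contains a point where $\pi_j\ge q_j$. By log-concavity $\pi_l\ge q_l$, which means $u_{l-1}\le u_l-\tau$. This proves (i).

For the other parts it suffices to compare the laws stochastically. In (ii) we add a draw. In (iii), simple random samples from the two populations can be coupled to differ in at most one unit.

In (iv), let $Y$ and $Y'$ be the old and new binomial variables. Clearly $Y'$ is stochastically at least $Y$. The ratio $P(Y+k=j)/P(Y'=j)$ is nondecreasing, since its successive quotients for $k\le j<r$ are at least $\{1+k/(r-j)\}/(1+k/N)\ge1$. Hence $Y'$ is stochastically at most $Y+k$. •
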